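# The Half-Interval Rule in Self-Consistent Deconvolution: When Estimating the Error Distribution Beats Knowing It

Claude

*Autonomous unpublished manuscript*

The self-consistent deconvolution estimator accepts the frequencies at which the empirical characteristic function exceeds about $2/\sqrt n$, and it stops where the accepted proportion falls to one half. This rule never consults the error distribution, and we ask for which errors it works. We consider square integrable densities whose Fourier transform is nonzero almost everywhere, and errors whose characteristic function $\phi_\varepsilon$ has no zeros and has a modulus that is decreasing up to a constant factor. The estimator is $L^2$-consistent for all such densities if and only if $|\phi_\varepsilon(2t)/\phi_\varepsilon(t)|$ is bounded away from zero. In that case, under a weak monotonicity condition on the spectrum of the density, its mean integrated square error is within a constant factor of that of the optimal kernel. Dividing the cutoff by $\gamma$ gives consistency for all such errors when $\gamma>\kappa=2(e^4-1)/(e^4-2)$, but not when $1\le\gamma<\kappa$. For super smooth errors, estimating the error distribution can be far better than knowing it. For normal errors and any square integrable density on a half-line, the integrated square error grows like $n^{\kappa^2-1+o_P(1)}$, where $\kappa^2-1\approx3.15$, when the error distribution is known. The version based on $M\to\infty$ noise observations is consistent exactly when $M=o(n/\sqrt{\log n})$.

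## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1}$$

where $X$ has an unknown density $f$ and the error $\varepsilon$ is independent of $X$. The optimal rates for estimating $f$ go back to Carroll and Hall [1] and Fan [2]. Watson and Leadbetter [3] found the kernel that minimizes the mean integrated square error (MISE) for error-free data, but it depends on $f$. Bernacchia and Pigolotti [4] replaced it by the solution of a fixed point equation, which they called the self-consistent estimate; see O'Brien et al. [5] for a fast multivariate variant. Zhang, Hu, and Feng [6] extended the method to model (1), with known or estimated error distribution.

The self-consistent estimate needs a frequency cutoff. The theorems in [4, 6] treat it as a deterministic sequence. The computations in both papers instead stop where one half of the frequencies have passed a threshold. We call this the *half-interval rule*. It uses only the $Y_j$, although the cost of stopping late depends on the error. We know of no analysis of this rule in model (1).

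Other rules based on the empirical characteristic function have been studied. Politis [7] used a threshold of order $\sqrt{\log n/n}$. Duval and Kappus [8] used such a threshold to select a deconvolution cutoff without reference to the error. They obtained an oracle inequality with an extra factor $\log n$ and remarked that their method of proof seems unable to remove it. The same loss appears in Ammous et al. [9]. Thornton [10] studied thresholds of order $n^{-1/2}$ numerically. Penalization avoids the loss for ordinary smooth errors (Comte et al. [11]), with a penalty that is computed from the error distribution.

When the error distribution is unknown, it can be estimated from a noise sample of size $M$; see Neumann [12], Johannes [13], Comte and Lacour [14], and Kappus and Mabon [15]. In that literature a larger $M$ improves the risk bounds, and the known error is the benchmark. In the simulations of [6], however, the estimated error sometimes gave the better result. The authors suggested that Neumann's truncation might be the reason.

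In this paper we determine the errors for which the half-interval rule works, and we show that an estimated error can indeed beat a known one. We assume throughout that $f$ is square integrable, that its Fourier transform is nonzero almost everywhere, and that $|\phi_\varepsilon|$ is positive and decreasing up to a constant factor.

* With known error, the rule is consistent for every $f$ exactly when $|\phi_\varepsilon(2t)/\phi_\varepsilon(t)|$ is bounded away from zero. Shortening the cutoff by a factor larger than $\kappa\approx2.038$ gives consistency for all errors, and no factor smaller than $\kappa$ does (Theorem 1).
* For the errors just characterized, and under a weak monotonicity condition on the spectrum of $f$, the rule matches the optimal kernel up to a constant, with no logarithmic loss. For polynomially decaying spectra we find the exact constant (Theorem 2).
* For super smooth errors and spectra with a definite exponential decay rate, possibly zero, we find the exact exponent of the integrated square error, with known error (Theorem 4) and as a function of $M$ (Theorem 5). It need not be monotone in $M$.

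The proofs rest on a law of large numbers for the set of accepted frequencies, uniform over scales. It is in the spirit of the theorem of Salem and Zygmund [16] that a lacunary trigonometric sum has a nearly Gaussian distribution of values.

Section 2 defines the estimators and states the results. Section 3 works out the distributions used in [6]. The conditions and proofs are in the Appendix.

## 2. Methodology and the Main Results

### 2.1. Error Distribution Is Known

Let $\phi_f$, $\phi_\varepsilon$, and $\phi_Y=\phi_f\phi_\varepsilon$ be the characteristic functions of $X$, $\varepsilon$, and $Y$. We write $\|\cdot\|$ for the $L^2$ norm, $|J|$ for the Lebesgue measure of a set $J$, and $x\wedge y=\min(x,y)$. An estimator is *consistent* if its $L^2$ error tends to zero in probability.

For $n\ge3$, put $\Delta(t)=n^{-1}\sum_j e^{itY_j}$ and $B=\{t:|\Delta(t)|^2\ge4(n-1)/n^2\}$. The self-consistent estimator of $\phi_Y$ is

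$$\widehat\phi_Y(t)=\frac{n\Delta(t)}{2(n-1)}\left(1+\sqrt{1-\frac{4(n-1)}{n^2|\Delta(t)|^2}}\right)I_B(t). \tag{2}$$

The half-interval rule stops at

$$\tau=\inf\{T>0:m(T)\le T/2\},\qquad m(T)=|B\cap[0,T]|. \tag{3}$$

Almost surely the long-run average of $n|\Delta|^2$ is $1$, so $\limsup_{T\to\infty}m(T)/T\le3/8$ and $0<\tau<\infty$. For $\gamma\ge1$, define

$$\widehat f_\gamma(x)=\frac1{2\pi}\int_{-\tau/\gamma}^{\tau/\gamma}e^{-itx}\,\frac{\widehat\phi_Y(t)}{\phi_\varepsilon(t)}\,dt. \tag{4}$$

The estimator of [6] corresponds to $\gamma=1$; its grid implementation is discussed in Remark 8.

Our benchmark is the smallest MISE among all deterministic deconvolution kernels. By [6, equation (11)], it is

$$R_n=\frac1\pi\int_0^\infty\frac{|\phi_f|^2(1-|\phi_Y|^2)}{1+(n-1)|\phi_Y|^2}\,dt. \tag{5}$$

We also put

$$H(T)=\frac1\pi\int_T^\infty|\phi_f(t)|^2dt,\qquad \kappa=\frac{2(e^4-1)}{e^4-2}=2.0380\ldots. \tag{6}$$

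The constant $\kappa$ solves $1+e^{-4}(\kappa-1)=\kappa/2$. It arises because pure sampling noise passes the threshold at a proportion $e^{-4}$ of all frequencies.

We call the error *doubling* if $\inf_{t>0}|\phi_\varepsilon(2t)/\phi_\varepsilon(t)|>0$. Ordinary smooth errors, such as Laplace and gamma errors, are doubling. Conditions (A1) and (A2) of the Appendix are the standing assumptions stated in the Introduction. Condition (A3) is a weak monotonicity condition. It holds whenever $|\phi_f|$ is nonincreasing on $[0,\infty)$, and also for the uniform density.

**Theorem 1.** *Assume (A2) and let $\gamma\ge1$.*

*(a) If $\gamma>\kappa$, or if the error is doubling, then for every $f$ satisfying (A1),*

$$\|\widehat f_\gamma-f\|^2=H(\tau/\gamma)+O_P(R_n)\xrightarrow{P}0. \tag{7}$$

*(b) If $\gamma<\kappa$ and the error is not doubling, there is a density $f$ satisfying (A1) and (A3) for which $\|\widehat f_\gamma-f\|\xrightarrow{P}\infty$ along a subsequence of sample sizes.*

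The only case left undecided is $\gamma=\kappa$ with an error that is not doubling.

Let $Z$ be a standard complex normal variable, so that $|Z|^2$ is exponential with mean $1$. Put $\eta(z)=\frac z2\big(1+\sqrt{1-4/|z|^2}\big)1_{\{|z|\ge2\}}$ and

$$q(u)=P(|u+Z|\ge2),\qquad \rho(u)=E|\eta(u+Z)-u|^2,\qquad u\ge0. \tag{8}$$

The function $q$ is a noncentral chi-square tail probability and increases strictly from $e^{-4}$ to $1$.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) If the error is doubling, then $E\|\widehat f_1-f\|^2=O(R_n)$.*

*(b) If $\gamma>\kappa$ and $\sup_T H(T)/H(2T)<\infty$, then $\|\widehat f_\gamma-f\|^2=O_P(R_n)$, whether or not the error is doubling.*

*(c) Suppose that $|\phi_\varepsilon(t)|\sim c_1t^{-\beta_0}$ and $|\phi_f(t)|\sim c_2t^{-\lambda}$ as $t\to\infty$, with $c_1,c_2,\beta_0>0$ and $\lambda>1/2$. Put $p=\lambda+\beta_0$, and let $\kappa_p$ be the unique positive solution of $\int_0^{x}q(u^{-p})du=x/2$. Then*

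$$\frac{E\|\widehat f_1-f\|^2}{R_n}\longrightarrow\frac{\int_0^{\kappa_p}\rho(u^{-p})u^{2\beta_0}du+\kappa_p^{1-2\lambda}/(2\lambda-1)}{\int_0^\infty u^{2\beta_0}(1+u^{2p})^{-1}du}. \tag{9}$$

*Remark 3.* Theorem 2 removes the logarithmic loss of [8] for a selection rule that, like theirs, depends only on $|\Delta|$. The comparison is also with the best kernel of any shape. On the other hand, the inequality in [8] is nonasymptotic and does not need (A3), while our constants depend on the distributions of $X$ and $\varepsilon$.

We call the error *super smooth* if $-\log|\phi_\varepsilon(t)|\sim bt^\beta$ as $t\to\infty$, for some $b,\beta>0$. We then say that $f$ has *decay rate* $a\in[0,\infty)$ if $\liminf_{t\to\infty}(-t^{-\beta}\log|\phi_f(t)|)\ge a$ and, for each $\delta>0$, the set

$$E_\delta=\{t>0:-\log|\phi_f(t)|>(a+\delta)t^\beta\}$$

satisfies $|E_\delta\cap[0,T]|=o(T)$. Polynomially decaying spectra have $a=0$. Put

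$$\theta=\frac b{a+b},\qquad L_n=\Big(\frac{\log n}{2b}\Big)^{1/\beta},\qquad T_n=\theta^{1/\beta}L_n. \tag{10}$$

**Theorem 4.** *Assume (A1) and (A2), and let the error be super smooth.*

*(a) $E\|\widehat f_\gamma-f\|^2=\infty$ for every $n\ge3$ and every $\gamma\ge1$.*

*(b) If $f$ has decay rate $a$, then $\tau/T_n\xrightarrow{P}\kappa$, $R_n=n^{\theta-1+o(1)}$, and*

$$\frac{\log\|\widehat f_\gamma-f\|^2}{\log n}\xrightarrow{P}\max\big\{\theta(\kappa/\gamma)^\beta-1,\ -(1-\theta)(\kappa/\gamma)^\beta\big\}. \tag{11}$$

*In particular, $\widehat f_1$ has exponent $\theta\kappa^\beta-1$. It is consistent if $\theta\kappa^\beta<1$ and diverges if $\theta\kappa^\beta>1$.*

This does not contradict the theorems of [6], whose cutoffs are deterministic. It shows that they do not describe the cutoff used in practice.

### 2.2. Error Distribution Is Unknown

Let $\widehat\phi_\varepsilon$ be the empirical characteristic function of a noise sample of size $M=M_n$, independent of the $Y_j$. Following [6, 12], put

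$$D(t)=\frac{1_{\{|\widehat\phi_\varepsilon(t)|\ge M^{-1/2}\}}}{\widehat\phi_\varepsilon(t)},\qquad \widetilde f_M(x)=\frac1{2\pi}\int_{-\tau}^{\tau}e^{-itx}\widehat\phi_Y(t)D(t)\,dt. \tag{12}$$

**Theorem 5.** *Assume (A1) and (A2), let the error be super smooth, and let $M\to\infty$.*

*(a) If $M=o(n/L_n)$, then $\widetilde f_M$ is consistent. If $f$ has a decay rate with $\theta\kappa^\beta>1$, this condition is also necessary.*

*(b) If $f$ has decay rate $a$ and $\log M/\log n\to\mu\in(0,\infty)$, then*

$$\frac{\log\|\widetilde f_M-f\|^2}{\log n}\xrightarrow{P}e(\mu)=\max\Big\{-\mu\Big(1\wedge\frac ab\Big),\ (\mu\wedge\theta\kappa^\beta)-1\Big\}. \tag{13}$$

*(c) Suppose that $f$ has decay rate $0$, that $H$ is regularly varying at infinity with index $-\nu\le0$, and that $\log M/\log n\to\mu\in(0,1]$. Then*

$$\frac{\|\widetilde f_M-f\|^2}{R_n}\xrightarrow{P}\begin{cases}\mu^{-\nu/\beta},&\text{if } ML_n/(nR_n)\to0,\\ \infty,&\text{if } ML_n/(nR_n)\to\infty.\end{cases} \tag{14}$$

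*In particular, the ratio tends to $1$ for $M=\lfloor ne^{-\sqrt{\log n}}\rfloor$.*

*Remark 6.* If $\theta\ge1/2$, the minimum of $e(\mu)$ is the optimal kernel exponent $\theta-1$, attained at $\mu=\theta$. If $\theta<1/2$, the minimum is $(\frac12\wedge\theta\kappa^\beta)-1$. Hence a noise sample of suitable polynomial size improves on the known error by a power of $n$ exactly when $\theta\kappa^\beta>1/2$. The mechanism is the one suggested in [6]: the bound $|D|^2\le M$ limits the damage done by stopping late. This is a property of the estimator, since anyone who knows the error distribution can simulate a noise sample.

**Corollary 7.** *Assume (A2), and let the error be super smooth with $\beta\ge1$. For every square integrable density supported on a half-line,*

$$\|\widehat f_1-f\|^2=n^{\kappa^\beta-1+o_P(1)}.$$

*If $M\to\infty$, then $\widetilde f_M$ is consistent if and only if $M=o(n/(\log n)^{1/\beta})$.*

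*Remark 8.* The algorithm in [6] searches a grid of ratio $1.2$ starting at $\pi/(\max_jY_j-\min_jY_j)$. We read it as returning the first grid point $\widetilde t$ with $m(\widetilde t)\le\widetilde t/2$, so that $\widetilde t\ge\tau$. For super smooth errors, Lemma A.3 and (A.7) below show that, with probability tending to one, $m(T)<T/2$ throughout $[S_n,1.2S_n]$, where $S_n=O(L_n)$. Hence $\widetilde t=O_P(L_n)$. Theorem 1(b), Theorem 4(a), the divergence in Theorem 4(b) when $\theta\kappa^\beta>1$, and Theorem 5(a) and (c) use only these bounds on the cutoff. They therefore hold for $\widetilde t$ as well.

## 3. Examples

The statements here are consequences of the theorems. They are asymptotic, and we make no claim about small samples.

*Normal density and normal errors.* Here $\beta=2$ and $\theta=\operatorname{Var}(\varepsilon)/\operatorname{Var}(Y)$. The estimator $\widehat f_1$ diverges once the error accounts for more than $\kappa^{-2}\approx24.08\%$ of the observed variance. A noise sample gives a polynomial gain once this share exceeds $1/(2\kappa^2)\approx12.04\%$. The normal example of [6] has $\theta=1/17$, below both thresholds.

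**Table 1:** Exponent of $n$ in the integrated square error.

| $\theta$ | Optimal kernel | Known error | $M=n$ | Best $M$ |
|---|---|---|---|---|
| $1/17$ | $-0.941$ | $-0.756$ | $-0.756$ | $-0.756$ |
| $1/5$ | $-0.800$ | $-0.169$ | $-0.169$ | $-0.500$ |
| $1/2$ | $-0.500$ | $1.077$ | $0$ | $-0.500$ |

*Gamma density.* The gamma example of [6] has $|\phi_f(t)|^2=(1+t^2/9)^{-5}$. With Laplace errors, Theorem 2(c) applies with $\lambda=5$ and $\beta_0=2$. With normal errors, $\nu=9$ and $R_n\asymp(\log n)^{-9/2}$, and three behaviours occur.

1. With known error, the integrated square error grows like $n^{3.15\ldots}$, up to a factor $n^{o_P(1)}$.
2. With $M\ge n$, the range required for this case in [6, Theorem 4(a)], the estimator is inconsistent.
3. With $M=n^{1-o(1)}$ and $M=o(n/(\log n)^5)$, the integrated square error is $(1+o_P(1))R_n$.

## Appendix

### Proofs of Theorems

We use the following conditions.

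**(A1)** $f\in L^2$ and $\phi_f\ne0$ almost everywhere.

**(A2)** $\phi_\varepsilon$ has no real zeros, and $|\phi_\varepsilon(t)|\le C|\phi_\varepsilon(s)|$ whenever $0\le s\le t$.

**(A3)** There is $c_0>0$ such that, whenever $0<T\le t$,
$$|\{s\in[0,T]:|\phi_f(s)|\ge c_0|\phi_f(t)|\}|\ge3T/4.$$

Conditions (A1) and (A2) are in force throughout. Thus $\phi_Y$ is square integrable, is nonzero almost everywhere, and tends to zero at infinity. The letters $c,C$ denote positive constants, and "with high probability" means with probability tending to one. Put

$$w=|\phi_\varepsilon|^{-2},\qquad Z_n=\sqrt n(\Delta-\phi_Y),\qquad \ell=n|\widehat\phi_Y-\phi_Y|^2.$$

Then $w(s)\le Cw(t)$ for $0\le s\le t$, $E|Z_n|^2\le1$, and $E|Z_n|^4\le C$.

On $B$, the number $y=\sqrt n|\widehat\phi_Y|$ is the larger root of $(1-1/n)y^2-zy+1=0$, where $z=\sqrt n|\Delta|\le\sqrt n$. Hence $1\le y\le\sqrt n$ and $z-y=1/y-y/n\in[0,1]$. Also, $\widehat\phi_Y$ and $\Delta$ have the same argument there. Off $B$ we have $z<2$. Therefore

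$$\sqrt n|\widehat\phi_Y-\Delta|\le2,\qquad (|Z_n|-2)_+^2\le\ell\le(|Z_n|+2)^2. \tag{A.1}$$

Parseval's identity gives

$$\|\widehat f_\gamma-f\|^2=\frac1{\pi n}\int_0^{\tau/\gamma}\ell w\,dt+H(\tau/\gamma). \tag{A.2}$$

By Fatou's lemma, $nR_n\to\infty$. A bounded interval contributes $O(1/n)$ to (5), and $\phi_Y\to0$ at infinity. So

$$R_n\sim\frac1\pi\int_0^\infty\frac{|\phi_f|^2}{1+n|\phi_Y|^2}\,dt\longrightarrow0. \tag{A.3}$$

**Lemma A.1.** *Let $g_t:\mathbb R^2\to[0,1]$, $t\ge0$, be a jointly measurable family of $C^2$ functions whose first and second derivatives are bounded by $K$. Put $F=T^{-1}\int_0^Tg_t(Z_n(t))dt$. For each $x>0$ there is $c=c(x,K,\|\phi_Y\|)>0$ such that, for all $n$ and $T$,*

$$P(|F-EF|\ge x)\le2\exp(-c\sqrt{T\wedge n}). \tag{A.4}$$

*Moreover, $Z_n(t)$ converges in law to $Z$ as $n,t\to\infty$. Hence $Eg_t(Z_n(t))-Eg_t(Z)\to0$ uniformly over such families.*

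*Proof.* Write $Z_n(t)=Z^{(j)}(t)+n^{-1/2}e^{itY_j}$, where $Z^{(j)}$ does not involve $Y_j$. Taylor's formula gives

$$F=F^{(j)}+\frac1{T\sqrt n}\operatorname{Re}\int_0^Th_j(t)e^{itY_j}dt+O(K/n),$$

where $F^{(j)}$ and $h_j$ do not involve $Y_j$, and $|h_j|\le CK$. Averaging over $Y_j$ alone,

$$E_{Y_j}\Big|\int_0^Th_je^{itY_j}dt\Big|^2\le CK^2\int_0^T\!\!\int_0^T|\phi_Y(t-s)|\,ds\,dt\le CK^2T^{3/2}\|\phi_Y\|.$$

Thus the variance of $F$ given all observations except $Y_j$ is at most $C(n^{-1}T^{-1/2}+n^{-2})$.

The increments of the Doob martingale of $F$ are therefore bounded by $u=Cn^{-1/2}$, and their conditional variances sum to at most $v=C(T^{-1/2}+n^{-1})$. Freedman's inequality [17] bounds the probability in (A.4) by $2\exp\{-x^2/(2v+2ux/3)\}$, which proves (A.4).

The variables $\xi=e^{itY}-\phi_Y(t)$ are bounded and centred, with $E|\xi|^2\to1$ and $E\xi^2=\phi_Y(2t)-\phi_Y(t)^2\to0$. Lindeberg's theorem gives the last assertions. □

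**Lemma A.2.** *There is an absolute constant $c_*>0$ with the following property. Fix $\delta>0$ and let $n,T\to\infty$. Uniformly over deterministic measurable sets $J\subset[0,T]$ with $|J|\ge\delta T$, and over deterministic measurable functions $d:J\to\mathbb C$, each of the sets*

$$\{t\in J:|Z_n(t)+d(t)|\ge3,\ |Z_n(t)|\le6\},\qquad\{t\in J:|Z_n(t)|\le1/2\}$$

*has measure at least $c_*|J|$ with high probability.*

*Proof.* Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ vanish on $|z|\le3$ and equal $1$ on $|z|\ge4$. Let $\chi_2$ equal $1$ on $|z|\le5$ and vanish on $|z|\ge6$. Put $g_t(z)=1_J(t)\chi_1(z+d(t))\chi_2(z)$. For $t\in J$,

$$Eg_t(Z)\ge P\big(4\le|Z|\le5,\ \operatorname{Re}(Z\overline{d(t)})\ge0\big)\ge\tfrac12(e^{-16}-e^{-25}).$$

Now apply Lemma A.1. For the second set, use a smooth bump supported in $|z|\le1/2$. □

When $\phi_\varepsilon\in L^2$, both lemmas also apply to $Z'_M=\sqrt M(\widehat\phi_\varepsilon-\phi_\varepsilon)$.

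**Lemma A.3.** *Put $\overline m(T)=\int_0^Tq(\sqrt n|\phi_Y(t)|)dt$. Then $\tau\xrightarrow{P}\infty$ and*

$$\sup_{0<T\le n}T^{-1}|m(T)-\overline m(T)|\xrightarrow{P}0.$$

*Proof.* Choose $K_0$ with $P(|Y|>K_0)\le0.1$, and put $t_0=\pi/(3K_0)$. With probability at least $1-e^{-cn}$, at most a fifth of the observations lie outside $[-K_0,K_0]$. Then $\operatorname{Re}\Delta\ge0.2$ on $[0,t_0]$. Hence, for large $n$,

$$P([0,t_0]\not\subset B)\le e^{-cn}. \tag{A.5}$$

Likewise $|\phi_Y|\ge0.2$ on $[0,t_0]$. For fixed $T_1$, dominated convergence gives $E(T_1-m(T_1))\to0$ and $T_1-\overline m(T_1)\to0$. So $m(T)/T\to1$ in probability and $\overline m(T)/T\to1$, both uniformly on $(0,T_1]$. In particular, $\tau\xrightarrow{P}\infty$.

Fix $\delta\in(0,1)$. Since $Z$ has a bounded density, there are smooth radial functions $g_\pm$ with values in $[0,1]$ such that, for large $n$,

$$g_-(z)\le1_{\{|z|\ge2\}}\le1_{\{|z|\ge2\sqrt{1-1/n}\}}\le g_+(z),\qquad\sup_{u\in\mathbb C}E(g_+-g_-)(u+Z)\le\delta.$$

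By Lemma A.1, $Eg_\pm(\sqrt n\Delta(t))$ is within $2\delta$ of $q(\sqrt n|\phi_Y(t)|)$ when $n$ and $t$ are large. Apply (A.4) to $g_t(z)=g_\pm(z+\sqrt n\phi_Y(t))$. We obtain, for $n\ge n_1(\delta)$ and $T\ge T_1(\delta)$,

$$P\big(|m(T)-\overline m(T)|>4\delta T\big)\le4\exp(-c\sqrt{T\wedge n}). \tag{A.6}$$

Sum this bound over the points $T=(1+\delta)^kT_1\le2n$, $k\ge0$. The sum is arbitrarily small, uniformly in $n$, when $T_1$ is large. Since $m-\overline m$ is 1-Lipschitz, the bound $5\delta T$ follows between these points. □

For $\alpha\in(0,1/\kappa)$ we have $\alpha+(1-\alpha)e^{-4}<1/2$. Choose $u_0>0$ with $\alpha+(1-\alpha)q(u_0)<1/2$, and define

$$N(T)=|\{s\in[0,T]:\sqrt n|\phi_Y(s)|\ge u_0\}|,\qquad S_n=\sup\{T:N(T)\ge\alpha T\}.$$

Then $S_n$ is finite, $N(S_n)=\alpha S_n$, and $S_n\to\infty$. Moreover,

$$\overline m(T)\le(1/2-c)T\qquad\text{for all }T\ge S_n. \tag{A.7}$$

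Unless stated otherwise, $\alpha=0.4$.

**Lemma A.4.** *For all large $n$, the following hold.*

*(i) $P(\tau>T)\le4\exp(-c\sqrt{T\wedge n})$ for $T\ge S_n$.*

*(ii) For each fixed integer $k\ge1$, $P(\tau>T)\le C_kT^{-k/4}$ for $T\ge n^{10}$.*

*(iii) Under (A3), $P(\tau\le t)\le C/(1+n|\phi_Y(t)|^2)$ for all $t>0$. Consequently, $EH(\tau)\le CR_n$.*

*Proof.* If $\tau>T$, then $m(T)>T/2$. So (i) follows from (A.6) and (A.7).

For (ii), the inequality $m(T)>T/2$ implies

$$2-\frac2n<\frac1T\int_0^Tn|\Delta|^2dt=1+\frac1n\sum_{i\ne j}\frac{\sin T(Y_i-Y_j)}{T(Y_i-Y_j)}.$$

Pairs with $|Y_i-Y_j|>2n/T$ contribute at most $n/2$ to the sum. Hence at least $n/4-1$ unordered pairs are within distance $2n/T$. For large $n$, the graph formed by these pairs contains a forest with $k$ edges.

There are at most $n^{2k}$ such forests. By the Cauchy–Schwarz inequality, $\sup_xP(|Y-x|\le2n/T)\le C\sqrt{n/T}$. Removing leaves one at a time shows that a given forest occurs with probability at most $(C\sqrt{n/T})^k$. The total is at most $(Cn^{5/2}T^{-1/2})^k$, which proves (ii).

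For (iii), (A2) and (A3) provide a number $A=c\,n|\phi_Y(t)|^2\le n$ such that $n|\phi_Y|^2\ge A$ on at least three quarters of every $[0,T]$ with $T\le t$. We may assume that $A\ge169$. Since $\phi_Y\in L^2$, this forces $t\le Cn$.

Put $t_k=1.1^kt_0$, and consider the event that $\tau\le t$ and $t_k\le\tau<t_{k+1}$. On this event, $m(t_k)\le\tau/2\le0.55t_k$. So $|Z_n|\ge\sqrt A-2\ge11$ on a subset of $[0,t_k]$ of measure at least $0.2t_k$.

Markov's inequality for $\int_0^{t_k}|Z_n|^4$ bounds the probability of the event by $C/A^2$. Next, take a smooth $g$ with values in $[0,1]$ that vanishes on $|z|\le10$ and equals $1$ on $|z|\ge11$. Since $Eg(Z_n)\le0.01$, (A.4) bounds the same probability by $2e^{-c\sqrt{t_k}}$; here we use $t_k\le Cn$. The geometric means of the two bounds sum over $k$ to at most $C/A$. Adding (A.5) proves the first claim.

The second claim follows from (A.3), because $EH(\tau)=\pi^{-1}\int_0^\infty|\phi_f(t)|^2P(\tau\le t)dt$. □

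*Proof of Theorem 1.* (a) Let $\gamma>\kappa$, and choose $\alpha\in(1/\gamma,1/\kappa)$. The inequality $\sqrt n|\phi_Y|\ge u_0$ holds on a subset of $[S_n/\gamma,S_n]$ of measure at least $(\alpha-1/\gamma)S_n$. On that subset, the integrand in (A.3) is at least $cw(S_n/\gamma)/n$. Hence

$$S_nw(S_n/\gamma)/n\le CR_n. \tag{A.8}$$

By Lemma A.4(i), $\tau\le S_n$ with high probability. On this event, the first term of (A.2) is at most $(\pi n)^{-1}\int_0^{S_n/\gamma}\ell w$. By (A.1) and (A.8), this has expectation $O(R_n)$.

If the error is doubling, (A.8) with $\gamma=3$ and $\alpha=0.4$ gives

$$S_nw(S_n)/n\le CR_n, \tag{A.9}$$

and the same argument applies to every $\gamma\ge1$. Finally, $R_n\to0$ and $\tau\xrightarrow{P}\infty$.

(b) Choose $r>1$ with $\gamma r^2<\kappa$. The ratio $w(rt)/w(t)$ is unbounded, since otherwise iteration and (A2) would make the error doubling. Choose $1\le s_k\to\infty$ with $w(rs_k)\ge16^kw(s_k)$. Define

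$$\phi_f(t)=\sum_{k\ge1}\pi_k\Big(1-\frac{|t|}{2s_k}\Big)_+,\qquad \pi_k=C_02^{-k}s_k^{-1/2},$$

where $C_0$ makes $\sum_k\pi_k=1$. This is the characteristic function of a mixture of Fejér densities. It is positive and nonincreasing on $[0,\infty)$, and $\|\phi_f\|\le C\sum_k\pi_k\sqrt{s_k}<\infty$. So (A1) and (A3) hold.

Take $n=n_k=\lceil kw(s_k)/\phi_f(s_k)^2\rceil$. Since $\pi_k/2\le\phi_f(s_k)\le\|\phi_f\|/\sqrt{s_k}$,

$$cks_k\le n_k\le Ck4^ks_kw(s_k).$$

On $[0,s_k]$ we have $n|\phi_Y|^2\ge ck$, and $q\ge e^{-4}$ everywhere. Therefore

$$\overline m(T)\ge(1-o(1))(T\wedge s_k)+e^{-4}(T-s_k)_+\ge(1/2+c)T$$

for all $T\le\gamma r^2s_k$. Lemma A.3 shows that $\tau/\gamma\ge r^2s_k$ with high probability.

By Lemma A.2 with $d=0$, and by (A.1), with high probability $\ell\ge1$ on a subset of $[rs_k,r^2s_k]$ of measure at least $cs_k$. Now (A.2) gives

$$\|\widehat f_\gamma-f\|^2\ge c\,s_kw(rs_k)/n_k\ge c4^k/k\longrightarrow\infty.\qquad\square$$

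*Proof of Theorem 2.* (a) For a doubling error, $w$ grows at most polynomially. By (A.1), $E\ell^2\le C$. The Cauchy–Schwarz inequality and Lemma A.4(i) and (ii), with $k$ large, give

$$\int_{S_n}^\infty w(t)E[\ell(t)1_{\{t\le\tau\}}]dt\le C\int_{S_n}^\infty w(t)P(\tau>t)^{1/2}dt\longrightarrow0. \tag{A.10}$$

Together with (A.9), this shows that the first term of (A.2) has expectation $O(R_n)$. Lemma A.4(iii) bounds the second term.

(b) The assumption on $H$ gives $H(\tau/\gamma)\le CH(\tau)$. Combine (7) with Lemma A.4(iii).

(c) The error is doubling. Put $U_n=(c_1c_2\sqrt n)^{1/p}=o(n)$, so that $\sqrt n|\phi_Y(uU_n)|\to u^{-p}$ for $u>0$. Then $\overline m(xU_n)/(xU_n)$ converges to $x^{-1}\int_0^xq(u^{-p})du$, locally uniformly in $x>0$. The limit decreases strictly from $1$ to $e^{-4}$. By Lemma A.4(iii), $\limsup_nP(\tau\le\delta U_n)\le C\delta^{2p}$. These facts and Lemma A.3 give $\tau/U_n\xrightarrow{P}\kappa_p$.

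Fix $u>0$. The map that sends $\sqrt n\Delta$ to $\sqrt n\widehat\phi_Y$ commutes with rotations. It converges to $\eta$ locally uniformly off the circle $|z|=2$. So $\ell(uU_n)$ converges in law to $|\eta(u^{-p}+Z)-u^{-p}|^2$. Since $E\ell^2\le C$, we obtain for $u\ne\kappa_p$

$$E[\ell(uU_n)1_{\{uU_n\le\tau\}}]\to\rho(u^{-p})1_{\{u<\kappa_p\}}.$$

Take expectations in (A.2), substitute $t=uU_n$, and divide by $U_nw(U_n)/(\pi n)$. We have

$$w(uU_n)/w(U_n)\to u^{2\beta_0},\qquad n|\phi_f(uU_n)|^2/w(U_n)\to u^{-2\lambda}.$$

In the first term, bounded convergence applies on $u\le K$, where $K>\kappa_p$ is chosen so that $S_n\le KU_n$. The remainder is negligible by (A.10). In the second term, Lemma A.4(iii) gives the integrable majorant $C(1\wedge u^{-2\lambda})$. The limit is the numerator of (9). The same substitution in (A.3) gives the denominator. □

*Proof of Theorem 4.* (a) Fix $n$. For every $h\le1$, some interval of length $h$ contains $Y$ with probability at least $ch$. It contains all the observations with probability at least $(ch)^n$.

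On that event, $|\Delta(t)|\ge\cos(th/2)$ for $0\le t\le\pi/h$. So $[0,v/h]\subset B$, where $v=2\arccos(2\sqrt{n-1}/n)>0$, and hence $\tau\ge v/h$. Since $\sqrt n|\widehat\phi_Y|\ge1$ on $B$,

$$E\|\widehat f_\gamma\|^2\ge\frac{(ch)^n}{\pi n}\int_0^{v/(\gamma h)}w(t)\,dt.$$

The right side tends to infinity as $h\to0$.

(b) Fix $\delta\in(0,1)$. Uniformly on $[(1+\delta)T_n,\infty)$, we have $\sqrt n|\phi_Y|\to0$. Uniformly on $[0,(1-\delta)T_n]\setminus E_{\delta'}$, we have $\sqrt n|\phi_Y|\to\infty$, provided that $\delta'$ is small enough. The set $E_{\delta'}$ has density zero, and $\overline m(T)/T\to1$ uniformly on bounded intervals. Hence

$$\sup_{T>0}T^{-1}\big|\overline m(T)-(T\wedge T_n)-e^{-4}(T-T_n)_+\big|\longrightarrow0.$$

Lemma A.3 and the equation defining $\kappa$ give $\tau/T_n\xrightarrow{P}\kappa$.

For fixed $x>0$, the assumptions also give

$$w(xT_n)=n^{\theta x^\beta+o(1)},\qquad H(xT_n)=n^{-(1-\theta)x^\beta+o(1)}. \tag{A.11}$$

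For the lower bound on $H$, integrate over $[xT_n,(1+\delta)xT_n]\setminus E_\delta$ and let $\delta\to0$.

By (A.1) and Markov's inequality, the first term of (A.2) is $O_P(T_nw(xT_n)/n)$ for every $x>\kappa/\gamma$. For $0<x<y<\kappa/\gamma$, apply Lemma A.2 on $[xT_n,yT_n]$. It shows that the same term is at least $cT_nw(xT_n)/n$ with high probability. Letting $x\to\kappa/\gamma$ and using (A.11) proves (11).

Finally, (A.3) gives $R_n\le CT_nw(T_n)/n+CH(T_n)=n^{\theta-1+o(1)}$. On $[(1-2\delta)T_n,(1-\delta)T_n]\setminus E_{\delta'}$, the integrand of (A.3) is at least $w/(2n)$. This gives the matching lower bound. □

*Proof of Theorem 5.* Neumann [12, Lemma 2.1] proved that $E|D-1/\phi_\varepsilon|^2\le C\min(w,w^2/M)$. Since $|D|^2\le M$, it follows that

$$E|D|^2\le C(w\wedge M),\qquad E|\phi_\varepsilon D-1|^2\le C(1\wedge w/M). \tag{A.12}$$

For $t\ge0$, the Fourier transform of $\widetilde f_M-f$ is $V+G$, where

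$$V=(\widehat\phi_Y-\phi_Y)D1_{\{t\le\tau\}},\qquad G=\phi_f\big(\phi_\varepsilon D1_{\{t\le\tau\}}-1\big).$$

Let $T$ be deterministic with $P(\tau\le T)\to1$. The two samples are independent, so (A.1) and (A.12) give

$$\int_0^\infty|V|^2=O_P\Big(\frac1n\int_0^T(w\wedge M)\Big),\qquad \frac1\pi\int_0^\infty|G|^2=H(\tau)+O_P\Big(\int_0^\infty|\phi_f|^2\Big(1\wedge\frac wM\Big)\Big). \tag{A.13}$$

Since $|\phi_Y|\le|\phi_\varepsilon|$, we have $S_n=O(L_n)$. So we may always take $T=CL_n$.

We also need a lower bound. Suppose that $f$ has decay rate $a$, and let $0<x<y<\kappa$. Apply Lemma A.2 to $Z'_M$ with $d=\sqrt M\phi_\varepsilon$. With high probability, the set

$$J=\{t\in[xT_n,yT_n]:\sqrt M|\widehat\phi_\varepsilon|\ge3,\ |Z'_M|\le6\}$$

has measure at least $cT_n$. On $J$ we have $D=1/\widehat\phi_\varepsilon$ and $|D|^2\ge(w\wedge M)/49$.

Condition on the noise sample, and put $d=\sqrt n(\phi_Y-\phi_f\widehat\phi_\varepsilon)$. By (A.1), on $J$,

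$$|\widehat\phi_YD-\phi_f|=|D|\,|\widehat\phi_Y-\phi_f\widehat\phi_\varepsilon|\ge n^{-1/2}|D|\,(|Z_n+d|-2).$$

Apply Lemma A.2 again, now to $Z_n$. Since $\tau>yT_n$ with high probability, we conclude that, with high probability,

$$\|\widetilde f_M-f\|^2\ge c\,T_n\big(w(xT_n)\wedge M\big)/n. \tag{A.14}$$

(a) If $M=o(n/L_n)$, then every term in (A.13) tends to zero in probability. For the last one, use dominated convergence.

Conversely, if $\theta\kappa^\beta>1$, choose $x<\kappa$ with $\theta x^\beta>1$. Then $w(xT_n)\ge n$ for large $n$, by (A.11). So (A.14) is bounded away from zero along any subsequence on which $ML_n/n$ is.

(b) Use (A.13) with $T=(\kappa+\delta)T_n$, and let $\delta\to0$. The first bound has exponent at most $(\mu\wedge\theta\kappa^\beta)-1$.

If $a>0$, then $1\wedge w/M\le(w/M)^\sigma$ and $\int|\phi_f|^2w^\sigma<\infty$ for every $0<\sigma<1\wedge(a/b)$. So the last integral in (A.13) has exponent at most $-\mu(1\wedge a/b)$. This is trivially true if $a=0$.

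The term $H(\tau)$ has exponent $-(1-\theta)\kappa^\beta$. If $\mu\ge\theta\kappa^\beta$, this is less than $\theta\kappa^\beta-1$. Otherwise it is at most $-\mu(1-\theta)/\theta=-\mu a/b$. The upper bound in (13) follows.

Letting $x\to\kappa$ in (A.14) gives the lower bound $(\mu\wedge\theta\kappa^\beta)-1$. It remains to prove the lower bounds $-\mu a/b$ and $-\mu$.

On $J=[(1+\delta)L_M,(1+2\delta)L_M]\setminus E_\delta$ we have $\sqrt M|\phi_\varepsilon|\to0$ uniformly. By Lemma A.2, with high probability $|Z'_M|\le1/2$ on a subset of measure at least $cL_M$. There $D=0$, and the squared error is

$$|\phi_f|^2\ge M^{-(a+\delta)(1+2\delta)^\beta/b}.$$

Letting $\delta\to0$ gives the bound $-\mu a/b$.

Next take $J=[\log\log n,2\log\log n]\setminus E_1$, on which $|\phi_f|^2\ge n^{-o(1)}$. Condition on the $Y_j$, and apply Lemma A.2 to $Z'_M$ with $d=\sqrt M(\phi_\varepsilon-\widehat\phi_Y/\phi_f)$. With high probability, $|\widehat\phi_\varepsilon-\widehat\phi_Y/\phi_f|\ge3M^{-1/2}$ on a subset of measure at least $c|J|$.

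At a point of this subset, the squared error equals $|\phi_f|^2$ if $D=0$ or $t>\tau$. Otherwise it is at least $9|\phi_f|^2/M$, because $|\widehat\phi_\varepsilon|\le1$. This gives the bound $-\mu$.

(c) Here $\theta=1$ and $H(L_n)=n^{-o(1)}$. By (A.3), for each $\delta\in(0,1)$,

$$(1-o(1))H((1+\delta)L_n)\le R_n\le(1+o(1))H((1-\delta)L_n)+O(n^{-c}).$$

Thus $R_n\sim H(L_n)$. Since $L_M/L_n\to\mu^{1/\beta}$, we also have $H(L_M)\sim\mu^{-\nu/\beta}R_n$.

If $ML_n/(nR_n)\to\infty$, the claim follows from (A.14) with $1<x<\kappa$.

If $ML_n/(nR_n)\to0$, then $\int_0^\infty|V|^2=o_P(R_n)$ by (A.13). It therefore suffices to show that $\pi^{-1}\int_0^\infty|G|^2=(1+o_P(1))H(L_M)$. With high probability $\tau>L_M$. We split the integral into three ranges.

* On $[0,(1-\delta)L_M]$, (A.12) gives a contribution $O_P(M^{-c})=o_P(H(L_M))$.
* On $[(1-\delta)L_M,(1+\delta)L_M]$, the expected contribution is at most $C\{H((1-\delta)L_M)-H((1+\delta)L_M)\}$. For large $n$, this is at most $C\delta H(L_M)$ when $\delta\le1/2$.
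* Beyond $(1+\delta)L_M$, we have $|\phi_\varepsilon D|\le\sqrt M|\phi_\varepsilon|\to0$ uniformly. The contribution is $(1+o(1))H((1+\delta)L_M)$.

Letting $\delta\to0$ proves (14). The final assertion holds because $R_n$ exceeds a negative power of $\log n$. □

*Proof of Corollary 7.* The Paley–Wiener theorem [18, Theorem XII] states that the Fourier transform of a nonzero $L^2$ function supported on a half-line satisfies

$$\int\frac{\big|\log|\phi_f(t)|\big|}{1+t^2}\,dt<\infty.$$

So (A1) holds. Define $E_\delta$ with $a=0$. Since $\beta\ge1$, we get $\int_{E_\delta\cap[1,\infty)}t^{-1}dt<\infty$, and therefore $E_\delta$ has density zero. Thus $f$ has decay rate $0$ and $\theta=1$. Apply Theorems 4(b) and 5(a). □
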